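# A Short Proof of the Horizon-Independent Error Bound for Gaussian–Bernoulli Secure Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secure estimator decides from the data which measurements to trust, so its error cannot be read off a Kalman covariance. For linear time-invariant systems with positive definite noise weights, Chen, Yang, Duan, Li and Shi proved that their Gaussian–Bernoulli secure (GBS) estimator has a mean-square error bound independent of the horizon and of the attack. The bound requires nominal noises with bounded second moments, and clean retained measurements that almost surely satisfy a window observability condition. We prove their full theorem by a shorter argument. Cutting the horizon into windows leaves finitely many positive definite matrices, and one weighted identity then bounds the error directly. The proof needs no quantitative observability estimate, no upper spectral bound and no series for an inverse matrix. It also gives a slightly stronger, root-sum-square form of the bound.

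## 1 Introduction

Cyber-physical systems act on measurements that an attacker may alter. A common defense is to fit the state only to those readings that appear reliable. Shoukry et al. [1] searched for a consistent set of sensors using satisfiability modulo theories. Farahmand et al. [2] estimated sparse measurement offsets together with the trajectory. Chen et al. [3] attached a binary indicator to each reading and optimized the indicators and the trajectory jointly, which gives the GBS estimator.

The main guarantee for this estimator is the selected-set error bound [3, Theorem 4]. The only earlier proof known to us is in [3, Appendix A.4]. It starts from an error equation $He=g$, where $H$ is the block tridiagonal matrix familiar from Kalman smoothing [4]. It expands a trajectory through the dynamics, estimates the accumulated residuals against the observability Gramian, and sums over a cover of the horizon to bound $H$ from below. It then bounds $H$ from above and uses a Neumann series to estimate each block of $H^{-1}$.

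Exponential decay of this kind has been studied in several fields. Demko et al. [5] obtained it for inverses of band matrices by polynomial approximation. Shin and Zavala [6] derived it in dynamic optimization from controllability and observability, using a partition of the horizon and block elimination. Combes and Thomas [7] and Agmon [8] used exponential weights for Schrödinger operators. Klein and Rosenberger [9, Lemma 3.1] gave a weighted identity for difference operators, and Grüne et al. [10] used exponential scaling in linear-quadratic control.

We apply the method of exponential weights to the GBS estimator. This note makes three contributions.

1. We replace the quantitative observability estimate by a finiteness argument. A time-invariant model has only finitely many measurement patterns in a window of given length. The same argument covers the fixed-horizon case.
2. We replace the analysis of $H^{-1}$ by one identity for the weighted error. Under the window condition, this gives a root-sum-square bound that implies the bound in [3].
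3. For a fully observed scalar random walk, we show that the proof attains every decay factor above the best possible one.

The error equation and the residual bound at termination come from [3], and we rederive both. Discarding the links between windows is the idea of Neumann bracketing [11, Section XIII.15]. Our proofs use no result from the cited works.

Section 2 sets up the problem. Section 3 states and proves the theorem. Section 4 compares the constants on an example, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_S^2=x^\top Sx$. A trajectory $h=\operatorname{col}(h_0,\dots,h_N)$ has blocks $h_j\in\mathbb R^n$, and $h_I$ is its restriction to an index set $I$.

## 2 Problem Formulation

This section recalls the estimator of [3] and the quantities in its error bound. We treat one sensor here and several sensors in Remark 2.

### 2.1 System Model and GBS Estimator

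Consider the system

$$
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t+\delta_t
$$

on the horizon $\{0,\dots,N\}$. Here $w_t$ and $v_t$ are nominal noises, and $\delta_t$ is an arbitrary attack. A reading is *clean* if $\delta_t=0$. The true trajectory is $X=\operatorname{col}(x_0,\dots,x_N)$.

Given weights $P_0,Q,R\succ0$, put $C_R=R^{-1/2}C$, $c=\|C_R\|$, and

$$
(Dh)_0=P_0^{-1/2}h_0,\qquad (Dh)_j=Q^{-1/2}(h_j-Ah_{j-1})\quad(j\ge1).
$$

For a retained set $\mathcal O\subseteq\{0,\dots,N\}$, the estimate $\hat X=\operatorname{col}(\hat x_0,\dots,\hat x_N)$ minimizes

$$
\mathcal L_{\mathcal O}(h)=\|Dh\|^2+\sum_{j\in\mathcal O}\|y_j-Ch_j\|_{R^{-1}}^2 .
$$

The minimizer is unique because $D$ is invertible. Each rejected reading is charged a penalty $\alpha>0$, so the cost of the set is

$$
J(\mathcal O)=\min_h\mathcal L_{\mathcal O}(h)+\alpha\,(N+1-|\mathcal O|).
$$

For $\varepsilon\ge0$, call $\mathcal O$ *$\varepsilon$-terminal* if adding or deleting one index never lowers $J$ by more than $\varepsilon$. This is the stopping rule of the GBS estimator. The case $\varepsilon=0$ is exact one-flip optimality.

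### 2.2 Problem of Interest

Let $\mathcal G$ be the set of clean indices in $\mathcal O$, and let $\mathcal B=\mathcal O\setminus\mathcal G$. With $r_j=R^{-1/2}(y_j-C\hat x_j)$, define

$$
z_j=\|(D^\top DX)_j\|+c\,\|R^{-1/2}v_j\|,\qquad b_j=\mathbf 1_{\{j\in\mathcal B\}}\,c\,\|r_j\| .
$$

The task is to bound $\hat x_t-x_t$ in terms of $z_j$ and $b_j$ under the following condition, where $L\ge1$ is an integer.

**Condition $(\mathrm W_L)$.** For every window $I=\{s,\dots,s+L-1\}\subseteq\{1,\dots,N\}$,

$$
\Gamma_I=\sum_{j\in I\cap\mathcal G}(A^{j-s})^\top C_R^\top C_RA^{j-s}\succ0 .
$$

The hypothesis of [3] is that $N+1\ge L$ and $\Gamma_I\succeq\gamma I_n$ in every window, for a fixed $\gamma>0$. It implies $(\mathrm W_L)$.

## 3 Stability under Observation Selection

We first state the theorem, and then prove it in two steps.

### 3.1 The Error Bound

**Theorem 1 (Selected-set error bound).** *Let $P_0,Q,R\succ0$ and $L\ge1$. There are $\mu>0$ and $0<\rho<1$, depending only on $L$ and $(A,C,P_0,Q,R)$, such that the following hold for all $0\le t\le N$.*

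*(i) For every realization and every retained set satisfying $(\mathrm W_L)$,*

$$
\|\hat x_t-x_t\|\le\frac1\mu\Big(\sum_{j=0}^N\rho^{2|t-j|}(z_j+b_j)^2\Big)^{1/2}\le\frac1\mu\sum_{j=0}^N\rho^{|t-j|}(z_j+b_j). \tag{1}
$$

*(ii) If $\mathcal O$ is $\varepsilon$-terminal, then $b_j\le c\sqrt{\alpha+\varepsilon}$ for all $j$.*

*(iii) Suppose $s_z=\sup_{N,j}(\mathbb E z_j^2)^{1/2}<\infty$. If a random set $\mathcal O$ is $\varepsilon$-terminal and satisfies $(\mathrm W_L)$ on an event $E_N$, then*

$$
\begin{aligned}
\big(\mathbb E[\mathbf 1_{E_N}\|\hat x_t-x_t\|^2]\big)^{1/2}
&\le\frac1\mu\sqrt{\frac{1+\rho^2}{1-\rho^2}}\,\big(s_z+c\sqrt{\alpha+\varepsilon}\big)\\
&\le\frac{1+\rho}{\mu(1-\rho)}\big(s_z+c\sqrt{\alpha+\varepsilon}\big).
\end{aligned}\tag{2}
$$

Theorem 1 contains every assertion of [3, Theorem 4]:

- On a fixed horizon, take $L=N+1$. Condition $(\mathrm W_L)$ is then vacuous, so (1) holds with constants common to all retained sets.
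- Under the window hypothesis, $L$ is fixed, so the constants do not depend on $N$.
- For $\varepsilon=0$ and $\mathbb P(E_N)=1$, parts (ii) and (iii) give the terminal residual bound and the uniform mean-square bound.

No independence between the attack, the noises and the selection is assumed.

### 3.2 Cutting the Horizon

Let $H=D^\top D+\operatorname{diag}\big(\mathbf 1_{\{j\in\mathcal G\}}C_R^\top C_R\big)$, so that

$$
h^\top Hh=\|h_0\|_{P_0^{-1}}^2+\sum_{j=1}^N\|h_j-Ah_{j-1}\|_{Q^{-1}}^2+\sum_{j\in\mathcal G}\|C_Rh_j\|^2. \tag{3}
$$

The matrix $H$ is symmetric and block tridiagonal, with $H_{j,j-1}=-Q^{-1}A$.

**Lemma 1.** *There is $\lambda>0$, depending only on $L$ and $(A,C,P_0,Q,R)$, such that $(\mathrm W_L)$ implies $h^\top Hh\ge\lambda\|h\|^2$ for all $h$.*

*Proof.* Working backward from $N$, cut $\{0,\dots,N\}$ into intervals of $L$ points. The piece containing $0$ may be shorter. For a piece $I$ with first point $s$, let $q_I(h_I)$ be the sum of the terms of (3) that involve only times in $I$.

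If $q_I(h_I)=0$, then $h_j=A^{j-s}h_s$ on $I$. Also $h_s=0$, by the prior term if $s=0$ and by $h_s^\top\Gamma_Ih_s=0$ otherwise. Hence $q_I$ is positive definite.

The matrix of $q_I$ is determined by $|I|\le L$, the positions of $\mathcal G$ within $I$, and whether $s=0$. So only finitely many matrices arise over all $N$ and all $\mathcal G$ satisfying $(\mathrm W_L)$. Let $\lambda>0$ be the least of their eigenvalues. The terms of (3) that link two pieces are nonnegative, so $h^\top Hh\ge\sum_Iq_I(h_I)\ge\lambda\|h\|^2$. $\square$

### 3.3 Weighting the Error

*Proof of Theorem 1.* Choose $\rho\in(0,1)$ close enough to $1$ that

$$
\mu:=\lambda-(\rho+\rho^{-1}-2)\,\|Q^{-1}A\|>0. \tag{4}
$$

(i) Put $e=\hat X-X$. Stationarity of $\mathcal L_{\mathcal O}$ reads $(D^\top D\hat X)_j=\mathbf 1_{\{j\in\mathcal O\}}C_R^\top r_j$. Since $r_j=R^{-1/2}v_j-C_Re_j$ on $\mathcal G$, this becomes

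$$
He=g,\qquad g_j=-(D^\top DX)_j+\mathbf 1_{\{j\in\mathcal G\}}C_R^\top R^{-1/2}v_j+\mathbf 1_{\{j\in\mathcal B\}}C_R^\top r_j, \tag{5}
$$

where $\|g_j\|\le z_j+b_j$.

Fix $t$, and set $\omega_j=\rho^{|t-j|}$ and $u_j=\omega_je_j$. For adjacent $i$ and $j$ we have $\omega_i/\omega_j+\omega_j/\omega_i=\rho+\rho^{-1}$. Multiplying block row $i$ of (5) by $\omega_iu_i^\top$ and summing therefore gives

$$
\begin{aligned}
\sum_i\omega_iu_i^\top g_i
&=\sum_{i,j}\frac{\omega_i}{\omega_j}\,u_i^\top H_{ij}u_j\\
&=u^\top Hu-(\rho+\rho^{-1}-2)\sum_{j=1}^Nu_j^\top Q^{-1}Au_{j-1}\;\ge\;\mu\|u\|^2 .
\end{aligned}\tag{6}
$$

The last step uses Lemma 1 and $\sum_j\|u_j\|\|u_{j-1}\|\le\|u\|^2$. By Cauchy–Schwarz, the left side of (6) is at most $\|u\|\big(\sum_i\omega_i^2\|g_i\|^2\big)^{1/2}$. Since $\|e_t\|=\|u_t\|\le\|u\|$, the first inequality in (1) follows. The second holds because the $\ell^2$ norm is at most the $\ell^1$ norm.

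(ii) Deleting $j\in\mathcal O$ while keeping $\hat X$ shows that $J(\mathcal O\setminus\{j\})\le J(\mathcal O)-\|r_j\|^2+\alpha$. At an $\varepsilon$-terminal set this forces $\|r_j\|^2\le\alpha+\varepsilon$.

(iii) Square the first inequality in (1), insert (ii), and integrate over $E_N$. Then (2) follows from $\mathbb E(z_j+c\sqrt{\alpha+\varepsilon})^2\le(s_z+c\sqrt{\alpha+\varepsilon})^2$ and

$$
\sum_{k\in\mathbb Z}\rho^{2|k|}=\frac{1+\rho^2}{1-\rho^2}\le\Big(\frac{1+\rho}{1-\rho}\Big)^2.\qquad\square
$$

**Remark 1 (Noise moments).** We have $(D^\top DX)_0=P_0^{-1}x_0-A^\top Q^{-1}w_0$ and $(D^\top DX)_j=Q^{-1}w_{j-1}-A^\top Q^{-1}w_j$ for $j\ge1$, with the last term absent when $j=N$. Thus $s_z<\infty$ whenever $x_0,w_j,v_j$ have uniformly bounded second moments. This includes the Gaussian model of [3].

**Remark 2 (Several sensors).** Consider a fixed number of sensors $(C_\ell,R_\ell)$, with one cost term and one indicator per sensor–time pair. Put $c_\ell=\|R_\ell^{-1/2}C_\ell\|$. The measurement terms in $\Gamma_I$, (3) and (5) are now summed over the corresponding pairs. There are still finitely many window patterns, and the off-diagonal blocks of $H$ are unchanged. The proof therefore applies with $\sum_\ell c_\ell\|R_\ell^{-1/2}v_{j,\ell}\|$ as the noise term of $z_j$, with $b_j$ summed over the retained corrupted sensors, and with $\sum_\ell c_\ell$ in place of $c$ in (ii) and (iii).

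## 4 Comparison on a Scalar Example

This section compares the constants of the two proofs in a case where the true decay is known. It is not needed for Theorem 1.

Take $A=C=P_0=Q=1$, $R=1/\kappa$ with $0<\kappa\le1$, and $L=1$. Define $\rho_*\in(0,1)$ by $\rho_*+\rho_*^{-1}=2+\kappa$.

**Proposition 1 (Decay factor for the random walk).** *For this system, (4) permits every $\rho\in(\rho_*,1)$. For $0<\rho<\rho_*$, neither bound on the error in (1) holds with a constant $\mu>0$ independent of $N$.*

Appendix A.1 contains the proof. As $\kappa\to0$, we have $1-\rho_*\sim\sqrt\kappa$. The horizon-independent constants of [3, Appendix A.4], with $\gamma=\kappa$, are $\mu=\kappa/(2+8\kappa)$ and $1-\rho=\mu/(6+\kappa)\sim\kappa/12$. The table evaluates both proofs at $\kappa=0.01$, where $\rho_*\approx0.905$.

| Proof | $\mu$ | $\rho$ | Factor multiplying $s_z+c\sqrt\alpha$ |
|---|---|---|---|
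| Chen et al. [3] | $0.0048$ | $0.9992$ | $5.2\times10^5$ |
| Section 3, first bound in (2) | $0.0047$ | $0.93$ | $7.9\times10^2$ |

## 5 Conclusion

The selected-set error bound follows from two facts. The windows of a time-invariant model give only finitely many quadratic forms, and a slowly varying exponential weight changes the form of $H$ only slightly. Together they prove the fixed-horizon and horizon-independent statements at once.

Two limitations remain. First, $\lambda$ is a minimum over a list of matrices that can grow exponentially with $L$, whereas the proof in [3] yields a closed-form lower bound. The theorem needs only the existence of $\lambda$, and any explicit lower bound on $H$ may be used in (4) instead. Second, as in [3], the window condition is a hypothesis on the selected set. We do not show that the GBS search satisfies it, and estimating the probability of $E_N$ is left for future work.

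## A Appendix

### A.1 Proof of Proposition 1

The forms in Lemma 1 are $h^2$, $(1+\kappa)h^2$ and $\kappa h^2$, so $\lambda=\kappa$. Condition (4) then reads $\rho+\rho^{-1}<2+\kappa$, which on $(0,1)$ means $\rho>\rho_*$.

For the second claim, let $N\ge1$ and let all readings be clean and retained. Take $X=0$, $v_0=1$ and $v_j=0$ for $j\ge1$. Then $g_0=z_0=\kappa$, every other $g_j$ and $z_j$ vanishes, and all $b_j=0$. The matrix $H$ has off-diagonal entries $-1$ and diagonal entries $2+\kappa$, except that $H_{NN}=1+\kappa$.

The sequence $f_j=\rho_*^{\,j}+\rho_*^{\,2N+1-j}$, $j\in\mathbb Z$, satisfies $(2+\kappa)f_j=f_{j-1}+f_{j+1}$ and $f_{N+1}=f_N$. Hence $e_j=\kappa f_j/f_{-1}$ solves (5). Since $f_{-1}\le2/\rho_*$, we get $e_N\ge\kappa\rho_*^{\,N+1}/2$. Either bound in (1) would give $e_N\le\kappa\rho^N/\mu$, which fails for large $N$ when $\rho<\rho_*$. $\square$

## References

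[1] Y. Shoukry, P. Nuzzo, A. Puggelli, A. L. Sangiovanni-Vincentelli, S. A. Seshia and P. Tabuada. Secure state estimation for cyber-physical systems under sensor attacks: A satisfiability modulo theory approach. *IEEE Transactions on Automatic Control*, 62(10), 2017.

[2] S. Farahmand, G. B. Giannakis and D. Angelosante. Doubly robust smoothing of dynamical processes via outlier sparsity constraints. *IEEE Transactions on Signal Processing*, 59(10), 2011.

[3] X. Chen, N. Yang, P. Duan, S. Li and L. Shi. Secure state estimation of cyber-physical systems via Gaussian Bernoulli mixture model. arXiv:2411.09956, revised version.

[4] A. Y. Aravkin, B. M. Bell, J. V. Burke and G. Pillonetto. Kalman smoothing and block tridiagonal systems: New connections and numerical stability results. arXiv:1303.5237, 2013.

[5] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

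[6] S. Shin and V. M. Zavala. Controllability and observability imply exponential decay of sensitivity in dynamic optimization. arXiv:2101.06350, 2021.

[7] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[8] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, 1982.

[9] M. Klein and E. Rosenberger. Agmon-type estimates for a class of difference operators. arXiv:1706.06331.

[10] L. Grüne, M. Schaller and A. Schiela. Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. *Journal of Differential Equations*, 268(12):7311–7341, 2020.

[11] M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators.* Academic Press, 1978.
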